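# UNIFORM SUPERQUADRATIC CONVERGENCE IN MINIMIZING A QUADRATIC OVER A SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside one borderline case, Hager's sequential subspace method (SSM) for minimizing $x^{\mathsf T}Ax-2b^{\mathsf T}x$ over a sphere is locally quadratically convergent, with constants that depend on the problem. We show that rational Krylov subspaces give local error bounds for the multiplier and the cost that have absolute constants and hold in the nondegenerate, degenerate, and borderline cases alike. We assume that $A+\mu^*I\succeq\gamma I\succ0$ on the orthogonal complement of an auxiliary subspace, and that the starting multiplier is within $\gamma/100$ of the optimal multiplier $\mu^*$. If the smallest eigenvalue of $A$ is simple, any single vector not orthogonal to its eigenvector can span the auxiliary subspace, and $\gamma$ can be chosen independently of $b$ and the radius. With one auxiliary vector, two linear solves per iteration give R-order $7/3$ when earlier vectors are retained. No larger order holds for this iteration uniformly in the dimension. A subspace of dimension at most six gives cubic convergence of the multiplier. We also show that the quadratic estimate previously stated for the borderline case is false.

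**Key words.** trust region subproblem, sequential subspace method, hard case, rational Krylov space, order of convergence

**AMS subject classifications.** 90C20, 65F10, 65K05

## 1. Introduction.

Given a symmetric $n\times n$ matrix $A$, a vector $b\in\mathbf R^n$, and a radius $r>0$, we study the problem

$$\text{minimize } f(x)=x^{\mathsf T}Ax-2b^{\mathsf T}x\quad\text{subject to } \|x\|=r,\tag{1.1}$$

in the Euclidean norm. This is the boundary case of the trust region subproblem. Let $\lambda_1$ be the smallest eigenvalue of $A$ and $\mu^*$ the optimal multiplier. The problem is *nondegenerate* if $\mu^*>-\lambda_1$ and *degenerate* if $\mu^*=-\lambda_1$. We call a degenerate problem with a unique solution *borderline*; this is the nondegenerate-degenerate case of [6].

The sequential subspace method (SSM) of Hager [6] solves (1.1) over a succession of small subspaces. His main result [6, Theorem 3.1] gives local quadratic convergence when the problem is not borderline and each subspace contains the sequential quadratic programming (SQP) iterate. Hager and Park [7] obtain global convergence when the subspaces contain the current iterate, the gradient, and an exact eigenvector for $\lambda_1$. Variants are developed by Erway, Gill, and Griffin [4] and, for Stiefel manifolds, by Chen, Cheng, and Holtz [3].

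The constants in Hager's theorem cannot be chosen uniformly near a borderline problem, where the cost may grow only like the fourth power of the distance to the solution (see Jiang and Li [8]). A quadratic estimate for borderline problems is stated in [6, Lemma 3.4], but section 5.1 gives a counterexample.

A second family of methods, including that of Moré and Sorensen [11], factors $A+\mu I$ for a sequence of shifts. Ye [14] combines bisection with Newton's method to obtain a complexity bound that is doubly logarithmic in the accuracy. Gould, Robinson, and Thorne [5] use high-order polynomial models and inverse iteration to obtain global and asymptotically superlinear convergence in all cases. Al Daas and Gould [1] project onto an extended Krylov space built from one factorization; they give a linear rate of approximation and set the degenerate case aside.

Our subspaces are rational Krylov spaces, in the sense of Ruhe [12], whose shifts are the multiplier estimates. Interpolation at earlier iterates is familiar from eigenvalue optimization [9], where Kressner, Lu, and Vandereycken [10] prove order $1+\sqrt2$ in a smooth setting. High order on a fixed nondegenerate problem is therefore to be expected. Our contribution is an order above two whose constants and region of convergence are unaffected by degeneracy, with no test to decide which case is present.

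Specifically, suppose that $\lambda_1$ is simple, with unit eigenvector $\phi$, and let $\lambda_2$ be the next eigenvalue. Take any unit vector $v$ with $v^{\mathsf T}\phi\ne0$ and put $\gamma=(\lambda_2-\lambda_1)(v^{\mathsf T}\phi)^2$. For every $b$ and $r$, the multipliers generated by Algorithm 1 below satisfy

$$|\mu_k-\mu^*|\le\gamma\left(\frac{8|\mu_0-\mu^*|}{\gamma}\right)^{(7/3)^k}\quad\text{whenever } |\mu_0-\mu^*|\le\frac{\gamma}{100}.\tag{1.2}$$

Each iteration after the first solves two systems with one matrix, which is the cost of one SQP step computed by block elimination. Section 3 proves a general theorem that also covers multiple eigenvalues and subspaces of fixed dimension. Section 4 treats the linear systems and the starting guess, and section 5.2 shows that $7/3$ is exact. Throughout, linear systems and subspace problems are assumed to be solved exactly.

## 2. Optimality conditions.

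We use the following characterization (see [13, Lemmas 2.4 and 2.8] or [6, Lemma 2.1]).

**LEMMA 2.1.** *A vector $x$ of length $r$ solves (1.1) exactly when $(A+\mu I)x=b$ for some $\mu$ with $A+\mu I\succeq0$.*

All solutions share one multiplier $\mu^*$ [6, Lemma 2.2]. Let $\mathcal S^*$ be the solution set and $f^*$ the optimal cost, and define

$$H=A+\mu^*I,\qquad \rho(x)=(b-Ax)^{\mathsf T}x/\|x\|^2 .$$

If $x^*\in\mathcal S^*$ and $\|x\|=r$, then substituting $b=Hx^*$ gives

$$f(x)-f^*=(x-x^*)^{\mathsf T}H(x-x^*),\qquad \rho(x)-\mu^*=-x^{\mathsf T}H(x-x^*)/r^2.\tag{2.1}$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. We exclude the trivial case $A=\lambda_1I$ and let $\lambda_+$ be the smallest eigenvalue above $\lambda_1$. Write $x=x_E+x_+$, where $x_E$ lies in the eigenspace $E$ of $\lambda_1$ and $x_+\perp E$. In the degenerate case, $b_E=0$ and $\mathcal S^*$ consists of the vectors with $x_+=H^\dagger b$ and $\|x_E\|=\chi$, where $\chi^2=r^2-\|H^\dagger b\|^2$ and $\dagger$ denotes the pseudoinverse. The borderline case is $\chi=0$.

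The next lemma converts errors in the cost to distances. Its exponents are those found in [8].

**LEMMA 2.2.** *Let $\|x\|=r$. In the nondegenerate case, $\|x-x^*\|^2\le(f(x)-f^*)/(\lambda_1+\mu^*)$. In the degenerate case, with $d=[(f(x)-f^*)/(\lambda_+-\lambda_1)]^{1/2}$,*

$$\operatorname{dist}(x,\mathcal S^*)^2\le d^2+2rd,$$

*and $2rd$ may be replaced by $(2rd/\chi)^2$ if $\chi>0$.*

*Proof.* The first claim follows from (2.1). In the degenerate case, (2.1) gives $\|(x-x^*)_+\|\le d$, so

$$\big|\|x_E\|^2-\chi^2\big|=\big|\|x_+\|^2-\|x^*_+\|^2\big|\le2rd.$$

Now use $\operatorname{dist}(x,\mathcal S^*)^2=\|(x-x^*)_+\|^2+(\|x_E\|-\chi)^2$. ∎

## 3. Subspace minimization; uniform convergence.

An SSM step with subspace $\mathcal S_k$ is

$$x_{k+1}\in\arg\min\{f(x):\|x\|=r,\ x\in\mathcal S_k\},\qquad\mu_{k+1}=\rho(x_{k+1}).\tag{3.1}$$

We build $\mathcal S_k$ from $b$ and an auxiliary subspace $\mathcal V$, which is assumed to satisfy

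$$z^{\mathsf T}(A+\mu^*I)z\ge\gamma\|z\|^2\quad\text{for all } z\perp\mathcal V\tag{3.2}$$

for some $\gamma>0$. The iteration does not use the value of $\gamma$.

Let $Q$ be the orthogonal projector onto $\mathcal V^\perp$ and set $K(\nu)=(Q(A+\nu I)Q)^\dagger$. Given shifts $\nu_1,\dots,\nu_q$, not necessarily distinct, and $1\le l,p\le q$, define

$$\mathcal K_l(g)=\operatorname{span}\{K(\nu_1)g,\ K(\nu_2)K(\nu_1)g,\ \dots,\ K(\nu_l)\cdots K(\nu_1)g\},$$

$$\mathcal R_p(\nu_1,\dots,\nu_q)=\mathcal V+\mathcal K_p(b)+\sum_{v\in\mathcal V}\mathcal K_q(Av).$$

We omit the subscript on $\mathcal R$ when $p=q$. If $\dim\mathcal V=1$, this space has dimension at most $1+p+q$.

**THEOREM 3.1.** *Suppose that (3.2) holds and that $\epsilon=|\mu_0-\mu^*|/\gamma\le1/100$. Let $(x_k,\mu_k)$, $k\ge1$, be generated by (3.1).*

(a) *If $\mathcal S_k\supset\mathcal R(\mu_0,\mu_0,\mu_1,\dots,\mu_k)$ for every $k\ge0$, then*

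$$|\mu_k-\mu^*|\le\gamma e_k\quad\text{and}\quad f(x_k)-f^*\le\gamma r^2e_k^{3/2}\qquad(k\ge1),\tag{3.3}$$

*where $e_k=(8\epsilon)^{(7/3)^k}$.*

(b) *If $\mathcal S_k\supset\mathcal R(\mu_{k-1},\mu_k)$ for every $k\ge0$, where $\mu_{-1}=\mu_0$, then (3.3) holds with $e_k=(20\epsilon)^{2^k}$.*

(c) *Let $p\ge2$. If $\mathcal S_k\supset\mathcal R_p(\mu_k,\dots,\mu_k)$ for every $k\ge0$, with the shift repeated $2p-1$ times, then*

$$\frac{|\mu_{k+1}-\mu^*|}{\gamma}\le\left(\frac{8|\mu_k-\mu^*|}{\gamma}\right)^{2p-1},\qquad \frac{f(x_{k+1})-f^*}{\gamma r^2}\le2\left(\frac{2|\mu_k-\mu^*|}{\gamma}\right)^{2p}.$$

When $\dim\mathcal V=1$, part (b) needs at most five vectors, and the cubic case $p=2$ of part (c) needs at most six.

By Lemma 2.2, $\operatorname{dist}(x_k,\mathcal S^*)$ has at least the stated R-orders, although the constants for the distance depend on the problem. For example, under the assumptions of [6, Theorem 3.1], part (c) with $p=3$ gives

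$$\operatorname{dist}(x_{k+1},\mathcal S^*)+|\mu_{k+1}-\mu^*|=O(|\mu_k-\mu^*|^3).$$

With $p=4$, the same quantity is $O(|\mu_k-\mu^*|^2)$ in the borderline case.

One auxiliary vector is enough for every problem.

**COROLLARY 3.2.** *Let $\mathcal V=\operatorname{span}\{v\}$, where $\|v\|=1$ and $v_E\neq0$, and put*

$$\gamma_v=\lambda_1+\mu^*+(\lambda_+-\lambda_1)\|v_E\|^2\ \ge\ (\lambda_+-\lambda_1)\|v_E\|^2.$$

(i) *If $\lambda_1$ is simple, then (3.2) holds with $\gamma=\gamma_v$.*

(ii) *If $b_E=0$, then for any multiplicity of $\lambda_1$, Theorem 3.1 holds with $\gamma=\gamma_v$ and without assumption (3.2), provided each $\mathcal S_k$ equals the indicated space.*

(iii) *If $b_E\ne0$, then (3.2) holds with $\gamma=\lambda_1+\mu^*>0$.*

*Proof.* Let $\zeta=\|v_E\|$ and $\phi=v_E/\zeta$. A unit vector $z\perp v$ satisfies $(z^{\mathsf T}\phi)^2\le\|\phi-\zeta v\|^2=1-\zeta^2$. This gives (i).

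For (ii), let $W=E^\perp+\operatorname{span}\{\phi\}$. This space contains $b$, $v$, and a solution of (1.1). It is invariant under $A$ and $Q$, and hence under $K(\nu)$. The iteration therefore coincides with the iteration for the problem restricted to $W$. The restricted problem has the same $\mu^*$ and $f^*$, and its smallest eigenvalue is simple, so (i) applies.

In case (iii) the problem is nondegenerate, and $H\succeq(\lambda_1+\mu^*)I$. ∎

*Remark.* For multiple or clustered eigenvalues, uniformity in $b$ is obtained with a larger $\mathcal V$. If $A$ has Ritz values $\sigma_1,\dots,\sigma_m$ on $\mathcal V$, then Ky Fan's trace inequality, applied to $\mathcal V+\operatorname{span}\{z\}$, gives (3.2) with $\gamma=\lambda_{m+1}-\lambda_1-\sum_{i\le m}(\sigma_i-\lambda_i)$ whenever this number is positive.

### 3.1. Galerkin errors.

We now prepare the proof of Theorem 3.1. After dividing $A$, $b$, and all shifts by $\gamma$, we may assume for the rest of section 3 that $\gamma=1$. Let $C$ be the restriction of $QH$ to $\mathcal V^\perp$, so that $C\succeq I$. Consider shifts satisfying

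$$\nu_j=\mu^*+\delta_j,\qquad|\delta_j|\le\epsilon_j,\qquad0<\epsilon_j\le1/20\qquad(1\le j\le q),\tag{3.4}$$

and define

$$\pi_l=\prod_{j=1}^l2\epsilon_j,\qquad\Lambda=\sum_{j=1}^q\frac1{\epsilon_j}\ge20 .$$

For $|\tau|<1$ and $y,z\in\mathcal V^\perp$, let

$$\langle y,z\rangle_\tau=y^{\mathsf T}(C+\tau I)z,\qquad\|y\|_\tau^2=\langle y,y\rangle_\tau,\qquad\omega(y)=\|(C+\tau I)^{-1}y\|_\tau .$$

Thus $\omega(y)^2=y^{\mathsf T}(C+\tau I)^{-1}y$. Measuring errors against $\omega$ keeps $\|A\|$ out of the final bounds.

**LEMMA 3.3.** *Assume (3.4), and let $|\tau|\le1/(2\Lambda)$, $g\in\mathcal V^\perp$, and $u=(C+\tau I)^{-1}g$. Let $\mathcal T$ be a subspace with $\mathcal K_l(g)\subset\mathcal T\subset\mathcal V^\perp$, and let $\hat u$ be the $\langle\cdot,\cdot\rangle_\tau$-orthogonal projection of $u$ onto $\mathcal T$. Then*

$$\|u-\hat u\|_\tau\le\pi_l\,\omega(u),\qquad\big|\|u\|^2-\|\hat u\|^2\big|\le\tfrac54\pi_l^2\Lambda\,\omega(u)^2.\tag{3.5}$$

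*Proof.* Let $\mathcal F$ be the space of functions $s(h)/\prod_{j\le l}(h+\delta_j)$, where $s$ is a polynomial of degree less than $l$. Then $\mathcal K_l(g)=\{\psi(C)g:\psi\in\mathcal F\}$. Put

$$\xi_j=\frac{\delta_j-\tau}{h+\delta_j},\qquad R(h)=\prod_{j\le l}\xi_j .$$

The polynomial $\prod_{j\le l}(h+\delta_j)-\prod_{j\le l}(\delta_j-\tau)$ is divisible by $h+\tau$. Hence $(1-R)/(h+\tau)\in\mathcal F$ for every $\tau$. Differentiating in $\tau$ shows that $(1-\tilde R)/(h+\tau)^2\in\mathcal F$, where

$$\tilde R=R-(h+\tau)\frac{\partial R}{\partial\tau}=R+\sum_{j\le l}(1-\xi_j)\prod_{i\le l,\ i\ne j}\xi_i .$$

With $u'=(C+\tau I)^{-1}u$, we conclude that

$$u-R(C)u\in\mathcal T,\qquad u'-\tilde R(C)u'\in\mathcal T.\tag{3.6}$$

We have $|\tau|\le\epsilon_j/2\le1/40$. So for $h\ge1$, $|\xi_j|\le1.5\epsilon_j/0.95\le\min\{2\epsilon_j,0.08\}$. Moreover, $|(h+\tau)\xi_1|=|\delta_1-\tau||1-\xi_1|\le2\epsilon_1$. It follows that

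$$|(h+\tau)R(h)|\le\pi_l,\qquad|\tilde R(h)|\le\pi_l(1+0.54\Lambda)\le0.59\,\pi_l\Lambda .$$

Since $\|u'\|_\tau=\omega(u)$, the first relation in (3.6) gives

$$\|u-\hat u\|_\tau\le\|R(C)(C+\tau I)u'\|_\tau\le\pi_l\,\omega(u).$$

For the second bound we use the Aubin–Nitsche duality argument. By (3.6) and the orthogonality of $u-\hat u$ to $\mathcal T$,

$$|u^{\mathsf T}(u-\hat u)|=|\langle u',u-\hat u\rangle_\tau|=|\langle\tilde R(C)u',u-\hat u\rangle_\tau|\le0.59\,\pi_l^2\Lambda\,\omega(u)^2 .$$

Also, $\|u-\hat u\|^2\le\frac{40}{39}\pi_l^2\omega(u)^2\le0.06\,\pi_l^2\Lambda\,\omega(u)^2$. The identity $\|u\|^2-\|\hat u\|^2=2u^{\mathsf T}(u-\hat u)-\|u-\hat u\|^2$ completes the proof. ∎

### 3.2. The multiplier.

The following inequality takes the place of a nonsingular Jacobian. It holds whether or not the problem is degenerate.

**LEMMA 3.4.** *Let $t=|\tau|>0$, suppose that $H+\tau I\succeq-(t/8)I$, and put $N=H+(\tau/2)I$. Then $N\succeq(3t/8)I$. Moreover, for any $y\in\mathbf R^n$ and $w=(H+\tau I)y-b$,*

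$$\tau(r^2-\|y\|^2)>\frac{t^2}4\,y^{\mathsf T}N^{-1}y-w^{\mathsf T}N^{-1}w.\tag{3.7}$$

*Proof.* The bound on $N$ follows from $H\succeq0$ if $\tau>0$, and from $H\succeq(7t/8)I$ if $\tau<0$.

Work in an orthonormal eigenbasis of $H$, with eigenvalues $h_i\ge0$, and let $x_i$ be the coordinates of a solution $x^*$. Then $w_i=(h_i+\tau)y_i-h_ix_i$, and expansion verifies that

$$w_i^2=h_i(h_i+\tau)(x_i-y_i)^2+\frac{t^2}2(x_i^2+y_i^2)+\tau\Big(h_i+\frac\tau2\Big)(y_i^2-x_i^2).$$

If $h_i+\tau<0$, then $h_i<t$. Thus $h_i(h_i+\tau)\ge-t^2/8$ for every $i$, and the first term on the right is at least $-\frac{t^2}4(x_i^2+y_i^2)$. Therefore

$$\tau(x_i^2-y_i^2)\ge\frac{\frac{t^2}{4}(x_i^2+y_i^2)-w_i^2}{h_i+\tau/2}.$$

Sum over $i$ and discard the positive term $\frac{t^2}4x^{*\mathsf T}N^{-1}x^*$. ∎

We can now estimate a single SSM step.

**LEMMA 3.5.** *Assume (3.4), let $1\le p\le q$, and let $t$ satisfy*

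$$\max\{10\pi_p^2\Lambda,\ 3(\pi_p\pi_q)^{2/3}\}\le t\le\frac1{2\Lambda}.\tag{3.8}$$

*If $\bar x$ minimizes $f$ over the vectors of length $r$ in a subspace $\mathcal S\supset\mathcal R_p(\nu_1,\dots,\nu_q)$, then*

$$|\rho(\bar x)-\mu^*|\le t,\qquad f(\bar x)-f^*\le2r^2\pi_p^2 .$$

*Proof.* Note that $t\le1/40$ and $\pi_q^2\le\pi_p^2\le t/200$. Write $\mathcal S=\mathcal V\oplus\mathcal T$ with $\mathcal T=\mathcal S\cap\mathcal V^\perp$.

Let $\tau=\pm t$, and suppose that $H+\tau I$ is positive definite on $\mathcal S$. Define $\hat x\in\mathcal S$ by $(H+\tau I)\hat x-b\perp\mathcal S$. The first three steps show that

$$\tau(r^2-\|\hat x\|^2)>0.\tag{3.9}$$

*Step 1: the hypothesis of Lemma 3.4.* For $v\in\mathcal V$, let $u_v=(C+\tau I)^{-1}QHv$, and let $\hat u_v$ be its projection onto $\mathcal T$ as in Lemma 3.3. Since $QHv=QAv$, that lemma applies with $l=q$ and gives

$$\|u_v-\hat u_v\|_\tau^2\le\pi_q^2\,\omega(u_v)^2\le\frac t{16}\|u_v\|^2.\tag{3.10}$$

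For $z\in\mathcal V^\perp$, completing the square yields

$$(v+z)^{\mathsf T}(H+\tau I)(v+z)=v^{\mathsf T}(H+\tau I)v-\|u_v\|_\tau^2+\|z+u_v\|_\tau^2 .$$

The left side is nonnegative at $z=-\hat u_v$, because $v-\hat u_v\in\mathcal S$. Hence, for every $z\in\mathcal V^\perp$,

$$\begin{aligned}(v+z)^{\mathsf T}(H+\tau I)(v+z)&\ge\|z+u_v\|_\tau^2-\|u_v-\hat u_v\|_\tau^2\\&\ge(1-t)\|z+u_v\|^2-\frac t8\big(\|z+u_v\|^2+\|z\|^2\big)\ \ge\ -\frac t8\|z\|^2 .\end{aligned}$$

Thus $H+\tau I\succeq-(t/8)I$.

*Step 2: a vector with a small residual.* Write $\hat x=a+\hat u$ with $a\in\mathcal V$ and $\hat u\in\mathcal T$, and put

$$g=Q(b-Ha),\qquad u=(C+\tau I)^{-1}g,\qquad y=a+u .$$

By the definition of $\hat x$, $\hat u$ is the projection of $u$ onto $\mathcal T$. Also $\mathcal K_p(g)\subset\mathcal T$. So (3.5) and (3.8) give

$$\big|\|y\|^2-\|\hat x\|^2\big|\le\tfrac54\pi_p^2\Lambda\,\omega(u)^2\le\frac t8\,\omega(u)^2.\tag{3.11}$$

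The residual $w=(H+\tau I)y-b$ satisfies $Qw=0$. For $v\in\mathcal V$,

$$v^{\mathsf T}w=v^{\mathsf T}(H+\tau I)(u-\hat u)=\langle u_v,u-\hat u\rangle_\tau=\langle u_v-\hat u_v,u-\hat u\rangle_\tau.\tag{3.12}$$

Therefore $|v^{\mathsf T}w|\le\pi_p\pi_q\,\omega(u_v)\,\omega(u)$.

For fixed $v$, the form $(v+z)^{\mathsf T}N(v+z)$ is minimized over $z\in\mathcal V^\perp$ at $z=-(C+\frac\tau2I)^{-1}QHv$. Since $N\succeq(3t/8)I$, every $z\in\mathcal V^\perp$ satisfies

$$(v+z)^{\mathsf T}N(v+z)\ge\frac{3t}8\big\|(C+\tfrac\tau2I)^{-1}QHv\big\|^2\ge\frac{3t}8(1-t)^3\omega(u_v)^2\ge\frac t3\,\omega(u_v)^2 .$$

The middle inequality uses $(h+\tau)^3\ge(1-t)^3(h+\tau/2)^2$ for $h\ge1$. Because $(v+z)^{\mathsf T}w=v^{\mathsf T}w$, we obtain from (3.8)

$$w^{\mathsf T}N^{-1}w=\max_{x\neq0}\frac{(x^{\mathsf T}w)^2}{x^{\mathsf T}Nx}\le\frac{3\pi_p^2\pi_q^2}t\,\omega(u)^2\le\frac{t^2}9\,\omega(u)^2.\tag{3.13}$$

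*Step 3: proof of (3.9).* We have $y^{\mathsf T}N^{-1}y=\max_z(2z^{\mathsf T}y-z^{\mathsf T}Nz)$. Restricting $z$ to $\mathcal V^\perp$ gives

$$y^{\mathsf T}N^{-1}y\ge u^{\mathsf T}(C+\tfrac\tau2I)^{-1}u\ge(1-t)\,\omega(u)^2\ge\tfrac{39}{40}\,\omega(u)^2 .$$

Together with (3.7), (3.11), and (3.13), this yields

$$\tau(r^2-\|\hat x\|^2)>t^2\omega(u)^2\Big(\frac{39}{160}-\frac19-\frac18\Big)\ge0 .$$

*Step 4: the error in the multiplier.* Let $B$ be the compression of $H$ to $\mathcal S$, and let $\bar\delta=\rho(\bar x)-\mu^*$. By Lemma 2.1 applied in $\mathcal S$, we have $B+\bar\delta I\succeq0$ and $(H+\bar\delta I)\bar x-b\perp\mathcal S$. So whenever $B+\tau I\succ0$,

$$\hat x=(B+\tau I)^{-1}(B+\bar\delta I)\bar x.\tag{3.14}$$

If $\bar\delta>t$, take $\tau=t$. Then $B+\tau I\succ0$ since $B\succeq0$, and (3.14) gives $\|\hat x\|>r$. If $\bar\delta<-t$, take $\tau=-t$. Then $B+\tau I\succ B+\bar\delta I\succeq0$, and (3.14) gives $\|\hat x\|<r$. Both conclusions contradict (3.9), so $|\bar\delta|\le t$.

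*Step 5: the error in the cost.* The optimality conditions in Step 4 show that $\bar x$ minimizes

$$L(x)=(x-x^*)^{\mathsf T}H(x-x^*)+\bar\delta(\|x\|^2-r^2)$$

over all of $\mathcal S$. Write $x^*=a^*+u^*$ with $a^*\in\mathcal V$ and $u^*\in\mathcal V^\perp$. Then $u^*=C^{-1}Q(b-Ha^*)$. Apply Lemma 3.3 with $\tau=0$ and $l=p$, noting that now $\omega(u^*)\le r$. If $\hat u^*$ is the resulting projection, then

$$f(\bar x)-f^*=L(\bar x)\le L(a^*+\hat u^*)\le r^2\pi_p^2\big(1+\tfrac54t\Lambda\big)\le2r^2\pi_p^2 .\qquad∎$$

### 3.3. The iteration.

*Proof of Theorem 3.1.* It suffices to argue with positive upper bounds for the errors, since the case of zero error follows by letting the bound tend to zero. In each part we verify (3.8) and apply Lemma 3.5 inductively.

(a) Define $\eta_k$ by

$$\eta_0=\epsilon,\qquad\eta_1=16(2\epsilon)^{8/3},\qquad2\eta_{k+1}=(2\eta_k)^{7/3}\quad(k\ge1).$$

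Since $\eta_1/\eta_0=32(2\epsilon)^{5/3}<1/20$, induction gives $\eta_{k+1}\le\eta_k/20$ for all $k$.

Suppose that $|\mu_j-\mu^*|\le\eta_j$ for $j\le k$. Use the bounds $\eta_0,\eta_0,\eta_1,\dots,\eta_k$ in (3.4), with $p=q=k+2$, and write $\pi=\pi_q$. Then $\Lambda\le2/\eta_k$, and the recurrence gives $\eta_{k+1}=16\pi^{4/3}$.

Take $t=\eta_{k+1}$. Clearly $t\Lambda\le1/10$ and $t\ge3\pi^{4/3}$. The remaining condition $t\ge10\pi^2\Lambda$ holds if $\pi^{2/3}\le0.8\eta_k$. For $k=0$, we have $\pi^{2/3}=(2\epsilon)^{4/3}\le0.55\epsilon$. For $k\ge1$, we have $\eta_{k+1}\le2\eta_k^2$, so $\pi^{2/3}=\frac14\eta_{k+1}^{1/2}\le0.36\eta_k$.

Lemma 3.5 now gives $|\mu_{k+1}-\mu^*|\le\eta_{k+1}$ and $f(x_{k+1})-f^*\le2r^2\pi^2\le r^2\eta_{k+1}^{3/2}$. Finally, $2\eta_1\le(8\epsilon)^{8/3}\le(8\epsilon)^{7/3}$, so $\eta_k\le e_k$ for $k\ge1$.

(b) Let $\eta_k=(20\epsilon)^{2^k}/20$ for $k\ge-1$, so that $\epsilon=\eta_0\le\eta_{-1}\le1/20$. At step $k$, use the bounds $\eta_{k-1},\eta_k$ with $p=q=2$, and put $s=20\eta_k\le1/5$. Then $\pi_2=s^{3/2}/100$ and $\Lambda\le40/s$. For $t=\eta_{k+1}=s^2/20$,

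$$10\pi_2^2\Lambda\le s^2/25\le t,\qquad3\pi_2^{4/3}\le t,\qquad t\Lambda\le2/5 .$$

Since $t\le e_{k+1}=s^2$ and $2\pi_2^2\le s^3$, (3.3) follows.

(c) Suppose that $|\mu_k-\mu^*|\le\eta\le1/100$. Take $q=2p-1\ge3$, every $\epsilon_j=\eta$, and $t=(8\eta)^q$. Since $20q\le4^q$,

$$10\pi_p^2\Lambda=20q(2\eta)^q\le t,\qquad3(\pi_p\pi_q)^{2/3}=3(2\eta)^{q+1/3}\le t .$$

Also $t\Lambda=8q(8\eta)^{q-1}\le24(0.08)^2<1/2$. Lemma 3.5 gives both estimates, and $t\le\eta$ allows the induction to continue. ∎

## 4. Implementation.

In this section $\mathcal V=\operatorname{span}\{v\}$.

### 4.1. The linear systems.

Under the assumptions of Theorem 3.1, every matrix $A+\mu_kI$ is at least $0.99\gamma I$ on $\mathcal V^\perp$. Applying $K(\mu_k)$ therefore means solving a positive definite system, even if $A+\mu_kI$ is singular or indefinite. When the shifted matrices are nonsingular, the projector can be dropped.

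**LEMMA 4.1.** *Suppose that each $M_j=A+\nu_jI$ and its compression to $\mathcal V^\perp$ are nonsingular. Then*

$$\mathcal R(\nu_1,\dots,\nu_q)=\operatorname{span}\{v,\ M_j^{-1}\cdots M_1^{-1}b,\ M_j^{-1}\cdots M_1^{-1}v:\ 1\le j\le q\}.$$

*Proof.* Let $M(\nu)=A+\nu I$ and $Y=\operatorname{span}\{b,v\}$, and let $\nu$ be near one of the shifts. Applying $QM(\nu)$ shows that $K(\nu)b$ and $v-K(\nu)Av$ each have the form $M(\nu)^{-1}y(\nu)$, where $y(\nu)\in Y$ is smooth in $\nu$. Conversely, if $a(\nu)$ is the component of $M(\nu)^{-1}(\beta b+\alpha v)$ in $\mathcal V$, then

$$M(\nu)^{-1}(\beta b+\alpha v)=a(\nu)+K(\nu)(\beta b-Aa(\nu)).$$

By the resolvent identity, the divided differences of $M(\nu)^{-1}$ and $K(\nu)$ at $\nu_1,\dots,\nu_j$ are, up to sign, $M_j^{-1}\cdots M_1^{-1}$ and $K(\nu_j)\cdots K(\nu_1)$. Take divided differences of the relations above and use Leibniz's rule to obtain both inclusions. ∎

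In this situation the smallest spaces allowed in Theorem 3.1(a) belong to the class studied in [6]. For $k\ge1$, the matrix $(A+\mu_kI)^{-1}$ maps $\mathcal S_{k-1}+\operatorname{span}\{b\}$ into $\mathcal S_k$. Whenever the SQP system is solvable, the SQP iterate is $(A+\mu_kI)^{-1}(b-\alpha x_k)$ for a scalar $\alpha$, so it lies in $\mathcal S_k$.

### 4.2. The starting guess.

The region of convergence can be reached with an amount of Krylov work that does not depend on $b$ or $r$. A Lanczos startup is used in [6]. We use the joint Krylov space of Carmon and Duchi [2], with a standard Chebyshev argument.

**PROPOSITION 4.2.** *Let $\lambda_1$ be simple, with unit eigenvector $\phi$, and let $\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. Let $s$ be a unit vector with $\zeta=|s^{\mathsf T}\phi|>0$, and set*

$$\mathcal L=\operatorname{span}\{A^jb,\ A^js:\ 0\le j\le l\},\qquad l\ge\tfrac12\sqrt\kappa\,\ln(1600\kappa/\zeta).$$

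*Let $v$ be a unit vector minimizing $v^{\mathsf T}Av$ in $\mathcal L$, let $x_0$ solve (1.1) restricted to $\mathcal L$, and put $\mu_0=\rho(x_0)$. Then (3.2) holds with $\gamma=(\lambda_2+\mu^*)/2$, and $|\mu_0-\mu^*|\le\gamma/100$.*

*Proof.* Put $\theta=2e^{-2l/\sqrt\kappa}\le\zeta/(800\kappa)$. A scaled Chebyshev polynomial $T$ of degree $l$ satisfies $T(0)=1$, $|T|\le1$ on $[0,1]$, and $|T|\le\theta$ on $[1,\kappa]$. (If $\kappa=1$, take $T(h)=(1-h)^l$.) The vector

$$\tilde\phi=\frac{1}{s^{\mathsf T}\phi}\,T\!\left(\frac{A-\lambda_1I}{\lambda_2-\lambda_1}\right)s\in\mathcal L$$

satisfies $\tilde\phi-\phi\perp\phi$ and $\|\tilde\phi-\phi\|\le\theta/\zeta$. Comparing the Rayleigh quotients of $v$ and $\tilde\phi$ gives $1-(v^{\mathsf T}\phi)^2\le\kappa\theta^2/\zeta^2\le1/2$. Corollary 3.2(i) then yields (3.2).

The spectrum of $H$ on $\phi^\perp$ lies in $[2\gamma,2\kappa\gamma]$. Since $Hx^*=b$ and $T(0)=1$, the vector

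$$\tilde x=x^*-T\Big(\frac H{2\gamma}\Big)x^*+T\Big(\frac{\lambda_1+\mu^*}{2\gamma}\Big)(\phi^{\mathsf T}x^*)\tilde\phi$$

lies in $\mathcal L$, and $\|\tilde x-x^*\|\le2r\theta/\zeta$. Rescaling $\tilde x$ to length $r$ at most doubles this distance. By (2.1), $f(x_0)-f^*\le\|H\|(4r\theta/\zeta)^2$, and

$$|\mu_0-\mu^*|\le\|H\|^{1/2}(f(x_0)-f^*)^{1/2}/r\le8\kappa\gamma\theta/\zeta\le\gamma/100.\qquad∎$$

### 4.3. The algorithm.

With the smallest subspaces, the iteration of Theorem 3.1(a) reads as follows.

**ALGORITHM 1** (RATIONAL KRYLOV SSM, GIVEN $v$ AND $\mu_0$).

> $y=K(\mu_0)b,\quad z=K(\mu_0)Av,\quad\mathcal S=\operatorname{span}(v,y,z)$
>
> for $k=0,1,2,\dots$
>
> $\qquad y\leftarrow K(\mu_k)y,\quad z\leftarrow K(\mu_k)z,\quad\mathcal S\leftarrow\operatorname{span}(\mathcal S,y,z)$
>
> $\qquad$compute $(x_{k+1},\mu_{k+1})$ from (3.1) with $\mathcal S_k=\mathcal S$
>
> end

Theorem 3.1(a) and Corollary 3.2(i) give (1.2). Under the assumptions of Proposition 4.2, and with its starting guess, a cost error of at most $(\lambda_2+\mu^*)r^2\,\mathrm{tol}$ is reached after $\log_{7/3}\ln(1/\mathrm{tol})+O(1)$ factorizations. The $O(1)$ term is absolute.

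## 5. Examples.

### 5.1. The SQP iterate at a borderline problem.

For borderline problems, [6, Lemma 3.4] asserts that

$$\|x_{k+1}-x^*\|\le c\,(\|x_k-x^*\|^2+|\mu_k-\mu^*|^2)\tag{5.1}$$

near the solution, for every subspace containing the SQP iterate, provided that

$$\mu_k\ge-\lambda_1+\|b-(A+\rho(x_k)I)x_k\|.\tag{5.2}$$

Here the SQP iterate is $x_k+z$, where $z\perp x_k$ and $(A+\mu_kI)(x_k+z)-b$ is a multiple of $x_k$.

Take $A=\operatorname{diag}(0,1)$, $b=(0,1)^{\mathsf T}$, and $r=1$. The unique solution is $x^*=b$, with $\mu^*=0$. Let $x_k=(\sin\theta,\cos\theta)^{\mathsf T}$ with $\theta>0$ small, and let $\mu_k\ge0$. Then

$$z=-\alpha\begin{pmatrix}\cos\theta\\-\sin\theta\end{pmatrix},\qquad0<\alpha=\frac{\sin\theta\,(1-\cos\theta)}{\sin^2\theta+\mu_k}\le\tan\frac\theta2 .$$

The angle between $x_k+z$ and $x^*$ is $\theta-\arctan\alpha\ge\theta/2$. For $\mathcal S_k=\operatorname{span}\{x_k+z\}$, it follows that

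$$\|x_{k+1}-x^*\|\ge2\sin(\theta/4).$$

Equality in (5.2) means $\mu_k=\sin\theta\,(1-\cos\theta)$. With this choice the right side of (5.1) is $O(\theta^2)$, so (5.1) fails. The proof in [6] reuses the step leading to its equation (3.30), which requires $\chi>0$. This example concerns the lemma as stated; it says nothing about the larger subspaces used in the experiments of [6].

Now replace $b$ by $(0,1+s)^{\mathsf T}$ with $s>0$. The problem is nondegenerate, with the same $x^*$ and with $\mu^*=s$. If the neighborhood and constant of [6, Theorem 3.1] were independent of $s$, then letting $s\to0$ with $\theta$ and $\mu_k$ fixed would give (5.1) for the example above. Hence that theorem does not hold uniformly in $b$, even for a fixed $2\times2$ matrix.

### 5.2. Exactness of the order.

We write $X\asymp Y$ if $X/Y$ stays between two positive constants as $\epsilon\downarrow0$.

**PROPOSITION 5.1.** *For each $m\ge1$ there are a borderline problem of dimension $m+3$ and a vector $v$, satisfying (3.2) with $\gamma=1$, such that Algorithm 1 with $\mu_0=\mu^*+\epsilon$ gives*

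$$\mu_k-\mu^*\asymp\epsilon^{(8/7)(7/3)^k},\qquad1\le k\le m .$$

*Proof.* Let $n=m+3$, $r=1$, and $A=\operatorname{diag}(0,2,4,\dots,2n-2)$. Let $\phi$ be the first coordinate vector, and put

$$x^*=\frac{(0,1,\dots,1)^{\mathsf T}}{\sqrt{n-1}},\qquad b=Ax^*,\qquad v=\frac{\phi+x^*}{\sqrt2}.$$

Then $\mu^*=0$, $H=A$, and $b=\sqrt2Av$. Corollary 3.2(i) gives $\gamma=1$.

Set $g_0=QAv$. No proper invariant subspace of $A$ contains $v$, so $g_0$ is a cyclic vector for $C$. Hence $C^{-1}g_0,\dots,C^{-(n-1)}g_0$ are linearly independent.

Consider step $k$, where $0\le k<m$, with the $q=k+2\le n-2$ shifts $\mu_0,\mu_0,\mu_1,\dots,\mu_k$. Take $\epsilon_j=\nu_j$ in (3.4) and write $\pi=\pi_q$. We prove by induction that

$$\mu_{k+1}\asymp\pi^{4/3}.\tag{5.3}$$

By the induction hypothesis the shifts are positive and $\Lambda\asymp1/\mu_k$. Moreover, $\pi\asymp\mu_0^2$ if $k=0$, and $\pi\asymp\mu_k^{7/4}$ if $k\ge1$. So (5.3) gives $\mu_1\asymp\epsilon^{8/3}$ and $\mu_{k+1}\asymp\mu_k^{7/3}$ for $k\ge1$, as required.

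These relations also show that $\pi^{4/3}\Lambda\to0$ and $\pi^2\Lambda=o(\pi^{4/3})$. For small $\epsilon$, Lemma 3.5 therefore gives $\mu_{k+1}\le3\pi^{4/3}$.

For the lower bound, let $\tau=c\pi^{4/3}$ with $0<c\le1$, and suppose that $\mu_{k+1}\le\tau$. All constants below are independent of $c$ and $\epsilon$. Define $\hat x=a+\hat u$, $u$, $y$, and $w$ as in the proof of Lemma 3.5. The identities (3.12) and (3.14) hold for this $\tau$, as does the first inequality in (3.11).

By (3.14), $\|\hat x\|\le1$, so $a=\alpha v$ with $|\alpha|\le1$. Hence $u=(\sqrt2-\alpha)u_v$, and (3.12) becomes

$$w=(\sqrt2-\alpha)\|u_v-\hat u_v\|_\tau^2\,v .$$

Here $\mathcal T=\mathcal K_q(g_0)$. By (3.6), with distance measured in $\|\cdot\|_\tau$,

$$\|u_v-\hat u_v\|_\tau=\prod_{j\le q}|\nu_j-\tau|\cdot\operatorname{dist}\Big((C+\tau I)^{-1}\prod_{j\le q}(C+\nu_jI)^{-1}g_0,\ \mathcal T\Big).$$

As $\epsilon\to0$, the last factor tends to the distance from $C^{-q-1}g_0$ to $\operatorname{span}\{C^{-1}g_0,\dots,C^{-q}g_0\}$, which is positive. Since $\tau\Lambda\to0$, we obtain $\|w\|\asymp\pi^2$.

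The first coordinate of $y=(A+\tau I)^{-1}(b+w)$ is $\|w\|/(\sqrt2\,\tau)$. The other coordinates differ from those of $x^*$ by $O(\tau+\pi^2)$. By the first inequality in (3.11), there are $c_1,c_2>0$ such that, for small $\epsilon$,

$$1\ge\|\hat x\|^2\ge1+\frac{c_1\pi^4}{\tau^2}-c_2(\tau+\pi^2\Lambda)\ge1+\pi^{4/3}\Big(\frac{c_1}{c^2}-2c_2\Big).$$

This is impossible if $c^2<c_1/(2c_2)$. For such $c$ we have $\mu_{k+1}>c\pi^{4/3}$, which proves (5.3). ∎

Given $\beta>7/3$, choose $m$ with $\beta^m>\frac87(\frac73)^m$ and let $\epsilon\to0$. Proposition 5.1 shows that $7/3$ cannot be replaced by $\beta$ in Theorem 3.1(a), whatever positive absolute constants are used in place of $8$ and $1/100$.

## REFERENCES

[1] H. AL DAAS AND N. I. M. GOULD, *Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems*, arXiv:2511.11135, 2025.

[2] Y. CARMON AND J. C. DUCHI, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, in Advances in Neural Information Processing Systems 31, 2018.

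[3] P. CHEN, C.-K. CHENG, AND C. HOLTZ, *Sequential subspace methods on Stiefel manifold optimization*, arXiv:2404.13301.

[4] J. B. ERWAY, P. E. GILL, AND J. D. GRIFFIN, *Iterative methods for finding a trust-region step*, SIAM J. Optim., 20 (2009), pp. 1110–1131.

[5] N. I. M. GOULD, D. P. ROBINSON, AND H. S. THORNE, *On solving trust-region and other regularised subproblems in optimization*, Math. Program. Comput., 2 (2010), pp. 21–57.

[6] W. W. HAGER, *Minimizing a quadratic over a sphere*, SIAM J. Optim., 12 (2001), pp. 188–208.

[7] W. W. HAGER AND S. PARK, *Global convergence of SSM for minimizing a quadratic over a sphere*, Math. Comp., 74 (2005), pp. 1413–1423.

[8] R. JIANG AND X. LI, *Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem*, Math. Oper. Res., 47 (2022), pp. 3025–3050.

[9] F. KANGAL, K. MEERBERGEN, E. MENGI, AND W. MICHIELS, *A subspace method for large-scale eigenvalue optimization*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 48–82.

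[10] D. KRESSNER, D. LU, AND B. VANDEREYCKEN, *Subspace acceleration for the Crawford number and related eigenvalue optimization problems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 961–982.

[11] J. J. MORÉ AND D. C. SORENSEN, *Computing a trust region step*, SIAM J. Sci. Stat. Comput., 4 (1983), pp. 553–572.

[12] A. RUHE, *Rational Krylov sequence methods for eigenvalue computation*, Linear Algebra Appl., 58 (1984), pp. 391–405.

[13] D. C. SORENSEN, *Newton's method with a model trust region modification*, SIAM J. Numer. Anal., 19 (1982), pp. 409–426.

[14] Y. YE, *A new complexity result on minimization of a quadratic function with a sphere constraint*, in Recent Advances in Global Optimization, C. A. Floudas and P. M. Pardalos, eds., Princeton University Press, Princeton, NJ, 1992, pp. 19–31.
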